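# Variance Reduction for Low-Rank Adaptation: Optimal Complexity at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward pass through a rank-$r$ LoRA adapter reveals only $r$ left and $r$ right products with the $m\times n$ gradient. We determine how much variance reduction is possible with this information. For smooth non-convex objectives, we prove upper and lower bounds that match up to logarithmic factors for every rank, noise level and sample size. Suppose the goal is a point at which no fresh rank-$r$ adapter sees a gradient larger than $\varepsilon$. In the expectation setting, low rank costs only logarithmic factors: a new method, Band-LoRA, attains the optimal full-gradient rate $\varepsilon^{-3}$. In the finite-sum setting with $N\le\min\{m,n\}/r$ terms, variance reduction is impossible: every algorithm needs $\Omega(N\varepsilon^{-2})$ passes, whereas $O(N+\sqrt N\varepsilon^{-2})$ full gradients suffice. One formula covers both results, the transition between them, and stationarity in the Frobenius norm.

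## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a pre-trained matrix $W^0\in\mathbb R^{m\times n}$ by training a product $BA$ with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Chain of LoRA [2] repeatedly merges the product into the weights and starts a new one, so that
$$W=W^0+\sum_t B^tA^t .$$
A chain can reach any matrix, so expressiveness is no longer a constraint. The remaining constraint is information. Backpropagation through the adapter computes $B^\top\nabla f(W)$ and $\nabla f(W)A^\top$, and never forms $\nabla f(W)$. We ask what this restriction costs when gradients are noisy.

## 2 Problem Statement

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ starting from $W^0$. After transposing if necessary, $m\le n$. There are two settings.

- **Finite-Sum Setting:** $f=\frac1N\sum_{i=1}^Nf_i$, and $\xi$ denotes a uniformly random index. This includes federated learning with $N$ clients.
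- **Expectation Setting:** $f=\mathbb E_\xi f_\xi$. An algorithm may draw samples and reuse them. We denote this setting by $N=\infty$.

**Definition 1 (Adapter query).** An algorithm chooses a component $\xi$, a point $W$, and factors $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times n}$. It receives the exact values of
$$f_\xi(W),\qquad B^\top\nabla f_\xi(W),\qquad \nabla f_\xi(W)A^\top .$$

This is one forward and backward pass of LoRA with frozen weights $W-BA$. Algorithms may be adaptive and randomized, and may compute anything between queries.

**Definition 2 (Rank-$k$ stationarity).** For $r\le k\le m$, let
$$\|G\|_{(k)}:=\Big(\sum_{j\le k}\sigma_j(G)^2\Big)^{1/2}=\max_{B^\top B=I_k}\|B^\top G\|_F .$$
A point $W$ is *$(k,\varepsilon)$-stationary* if $\|\nabla f(W)\|_{(k)}\le\varepsilon$.

The case $k=r$ is the natural stopping rule for a chain: every new adapter, started with one factor orthonormal and the other zero, has gradient at most $\varepsilon$. The case $k=m$ is the Frobenius criterion.

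## 3 Motivation

With full gradients, variance reduction is well understood. SPIDER [3], STORM [4] and PAGE [5] replace $\varepsilon^{-4}$ by $\varepsilon^{-3}$, and SPIDER and PAGE replace $N$ by $\sqrt N$. These rates are optimal [3, 6, 7].

For low-rank methods the picture is incomplete. RAC-LoRA [8] analyzes a chain whose frozen factor is random. Bernoulli-LoRA [9], our starting point, randomizes which factor is frozen and adds variance-reduced variants. Its bounds grow polynomially with the ratio of dimension to rank. Moreover, its variance-reduced estimators are built from full $m\times n$ gradients and projected only afterwards. GaLore [10] also forms the full gradient first.

Li et al. [11] optimize low-rank gradient estimators. Mu and Klabjan [12] and Wang et al. [13] bound the gradient with respect to the factors of a single adapter, which is a different criterion. To our knowledge, no earlier work decides whether the optimal variance-reduced rates can be reached from adapter gradients.

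## 4 Contributions

Let $L$, $\Delta$ and $\sigma^2$ bound the smoothness, the initial gap and the variance. Put
$$K:=\frac{L\Delta}{\varepsilon^2},\qquad V:=1+\frac{\sigma^2}{\varepsilon^2},\qquad \Gamma:=\min\Big\{V,\frac{Nm}{k}\Big\}.$$
We prove that, up to logarithmic factors, the optimal number of adapter queries is
$$\boxed{\,T^\star=\frac kr\,\min\big\{NK,\ \Gamma+K\sqrt\Gamma\big\}\,}\tag{1}$$

- **Mean estimation from products.** For estimating the mean of a random matrix in $\|\cdot\|_{(r)}$ under a second-moment bound, adapter queries attain the same rate as full samples, up to logarithms (Theorem 1).
- **An optimal method.** Band-LoRA attains (1) using adapter queries only (Theorem 2).
- **A lower bound for all algorithms.** No algorithm improves on (1) by more than a constant factor (Theorem 3). The hard components are individually smooth, and polylogarithmic dimension suffices.

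**Table 1.** Optimal complexity up to logarithms. The finite-sum rows assume no variance bound.

| Setting | Full gradients | Adapter queries, $k=r$ | Adapter queries, $k=m$ |
|---|---|---|---|
| Expectation | $V+K\sqrt V$ | $V+K\sqrt V$ | $\frac mr(V+K\sqrt V)$ |
| Finite sum, $N\le \frac mr$ | $N+K\sqrt N$ | $NK$ | $\frac mr(N+K\sqrt N)$ |
| Finite sum, $N>\frac mr$ | $N+K\sqrt N$ | $\min\{NK,\frac{Nm}r+K\sqrt{\frac{Nm}r}\}$ | $\frac mr(N+K\sqrt N)$ |

Several ingredients are borrowed. The method uses nested variance reduction [14] and subspace iteration [15]. Treating dominant directions separately before sampling is familiar from Hutch++ [16]. The lower bound uses hidden valleys [17], chains of random directions [18, 6], and the spreading of each direction over all components [7]. The new ingredients are the two-sided banded estimator and a multiscale hard function that makes the cost linear in $N$.

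## 5 Notation

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $g$ denotes a standard Gaussian vector. The symbols $c,C$ are positive absolute constants that may change between lines. The notation $\widetilde O$ hides powers of logarithms of the dimensions, the accuracy ratios and the inverse failure probability. A *query to a matrix* $G$ returns $r$ products $Gv$ and $r$ products $u^\top G$.

## 6 Band-LoRA Framework

### 6.1 Estimating a Mean from Products

The usual unbiased sketch $Y=Ggg^\top$ has $\mathbb E\,YY^\top=(n+2)\,\mathbb E\,GG^\top$, which introduces the dimension. We avoid this by sorting left and right directions into bands according to their second moments. A band of about $2^j$ directions is paired only with directions on the other side whose second moment is $O(2^{-j})$. The two factors then cancel.

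**Algorithm 1 (Banded mean estimator).**

*Input:* a random matrix $G$ with $\|G\|_F\le1$, and $\eta\in(0,\frac12]$. Set $q=\lceil C\eta^{-2}\log^3(4n/\eta)\rceil$ and $J=\lceil\log_2\eta^{-2}\rceil$. Each "avg" averages over $q$ fresh independent draws of $(G,g)$.

1. Compute $S_L=\operatorname{avg}\,(Gg)(Gg)^\top$ and $S_R=\operatorname{avg}\,(G^\top g)(G^\top g)^\top$.
2. Let $P_0=I_m$ and $Q_0=I_n$. For $1\le j\le J$, let $P_j$ and $Q_j$ project onto the eigenspaces of $S_L$ and $S_R$ with eigenvalues at most $2^{-j}$.
3. For $0\le j<J$, with $a=(P_j-P_{j+1})g$ and $b=(Q_j-Q_{j+1})g$, compute
$$X_j=\operatorname{avg}\,a(a^\top G)Q_j,\qquad X_j'=\operatorname{avg}\,P_{j+1}(Gb)b^\top .$$
4. Return $\sum_j(X_j+X_j')$.

Appendix B.1 turns this into a routine $\mathsf{Mean}(G,\rho,\delta)$ that estimates $\mathbb EG$ to accuracy $\delta$ in $\|\cdot\|_{(k)}$ whenever $\mathbb E\|G\|_F^2\le\rho^2$.

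### 6.2 The Optimization Method

**Algorithm 2 (Band-LoRA).**

Set $\gamma=\varepsilon/(8L)$ and $E=\lceil\log_2\sqrt\Gamma\rceil$. For $t=0,1,\dots,\lfloor128K\rfloor$:

1. *If $2^E$ divides $t$, form an anchor.* When $\Gamma=Nm/k$, read $G^t=\nabla f(W^t)$ entirely. Otherwise select a sample $\zeta$ by Lemma 3 and set
$$G^t=\nabla f_\zeta(W^t)+\mathsf{Mean}\big(\nabla f_\xi(W^t)-\nabla f_\zeta(W^t),\ 19\sigma+\varepsilon,\ \varepsilon/16\big).$$
2. *Otherwise, update.* Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Set
$$G^t=G^{t'}+\mathsf{Mean}\big(\nabla f_\xi(W^t)-\nabla f_\xi(W^{t'}),\ 2^j\varepsilon/8,\ \varepsilon/(16E)\big).$$
3. Compute a direction $U^t$ of rank at most $k$ from $G^t$ by Lemma 2.
4. If $\langle G^t,U^t\rangle\le\varepsilon/4$, return $W^t$. Otherwise set $W^{t+1}=W^t-\gamma U^t$.

The term $\nabla f_\zeta$ is never formed. Products with it are obtained by querying at the anchor. If $NK$ is the smaller term in (1), we omit steps 1 and 2 and access $G^t=\nabla f(W^t)$ by querying all $N$ components. Each step appends at most $\lceil k/r\rceil$ rank-$r$ adapters to the chain.

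## 7 Convergence Results

**Assumption 1 (Bounded gap).** $f(W^0)-\inf f\le\Delta$.

**Assumption 2 (Mean-squared smoothness).** For all $W,W'$,
$$\mathbb E\|\nabla f_\xi(W)-\nabla f_\xi(W')\|_F^2\le L^2\|W-W'\|_F^2 .$$

**Assumption 3 (Bounded variance).** For all $W$, we have $\mathbb E\nabla f_\xi(W)=\nabla f(W)$ and $\mathbb E\|\nabla f_\xi(W)-\nabla f(W)\|_F^2\le\sigma^2$. We allow $\sigma=\infty$ when $N<\infty$.

Our first result concerns the estimator. Its proof is in Appendix B.1.

**Theorem 1.** *Let $\mathbb E\|G\|_F^2\le\rho^2$, $0<\delta\le\rho$ and $0<\alpha<\frac12$. The routine $\mathsf{Mean}(G,\rho,\delta)$ makes $\widetilde O\big(\frac kr\frac{\rho^2}{\delta^2}\big)$ queries to samples of $G$. With probability at least $1-\alpha$, its output $X$ satisfies $\|X-\mathbb EG\|_{(k)}\le\delta$.*

This yields the upper bound, proved in Appendix B.2.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $K\ge1$ and $0<\alpha<\frac12$. Band-LoRA makes $\widetilde O(T^\star)$ adapter queries and returns a $(k,\varepsilon)$-stationary point with probability at least $1-\alpha$.*

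The matching lower bound is proved in Appendix C.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $1\le r\le k\le m\le n$, $K\ge C$ and $kn\ge C\log^2K$. For every randomized algorithm making at most $cT^\star$ adapter queries, there is an instance satisfying Assumptions 1–3 on which its output is $(k,\varepsilon)$-stationary with probability at most $1/10$. Every component of this instance is $L$-smooth.*

*The same holds if a query returns $f_\xi(W)$ and any $r(m+n)$ linear functionals of $\nabla f_\xi(W)$ chosen by the algorithm.*

Taking $k=r$ gives the two main consequences. Both assume the conditions of Theorem 3.

**Corollary 1 (Expectation setting).** *The complexity of finding an $(r,\varepsilon)$-stationary point is*
$$\widetilde\Theta\Big(\frac{L\Delta\sigma}{\varepsilon^3}+\frac{L\Delta+\sigma^2}{\varepsilon^2}\Big),$$
*both with adapter queries and with full gradients.*

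For the full-gradient lower bound, apply Theorem 3 with $m=k=r$, where a query returns the whole gradient, and append unused rows.

**Corollary 2 (Finite-sum setting).** *If $N\le m/r$ and $\sigma=\infty$, the complexity of finding an $(r,\varepsilon)$-stationary point with adapter queries is $\widetilde\Theta(NL\Delta/\varepsilon^2)$.*

In this regime, visiting every component at every step is optimal up to logarithms. The same lower bound applies to federated methods whose messages are linear sketches of local gradients of adapter size, whatever client sampling they use.

**Remark (Scope).** These results count queries. Band-LoRA stores corrections of rank $\widetilde O(k\Gamma)$, so we do not claim the memory footprint of a single adapter. The federated consequence does not cover nonlinear compressors or uncharged local steps.

# APPENDIX

## A Basic Facts and Useful Inequalities

**Norms.** We have $\|G\|_{(k)}\le\min\{\|G\|_F,\sqrt k\|G\|\}$. If $G'$ is a submatrix of $G$ with at most $\nu k$ rows, where $\nu\ge1$, then
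$$\|G\|_{(k)}\ge\|G'\|_{(k)}\ge\|G'\|_F/\sqrt\nu .\tag{2}$$

**Matrix averages.** Let $Y_1,\dots,Y_q$ be independent copies of a matrix $Y$ whose dimensions are at most $n$. Put $v=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$. The main theorem of [19], applied after centering, gives
$$\mathbb E\Big\|\frac1q\sum_iY_i-\mathbb EY\Big\|\le C\sqrt{\frac{v\log 2n}q}+\frac{C\log2n}q\Big(\mathbb E\max_i\|Y_i\|^2\Big)^{1/2}.\tag{3}$$

**Gaussian quadratic forms.** For $M\succeq0$,
$$\mathbb E\big[(g^\top Mg)gg^\top\big]=(\operatorname{tr}M)I+2M.\tag{4}$$
If $\operatorname{tr}M\le1$, Jensen's inequality gives $\mathbb Ee^{g^\top Mg/4}\le\sqrt2$. Hence, for $q$ such forms,
$$\mathbb E\max_i(g_i^\top M_ig_i)^2\le C\log^2(2q).\tag{5}$$
For a fixed $G$ and independent $g_1,\dots,g_u$, Lemma 1 of [20] gives
$$\Pr\Big[\tfrac12\|G\|_F^2\le\tfrac1u\sum_i|Gg_i|^2\le2\|G\|_F^2\Big]\ge1-2e^{-u/16}.\tag{6}$$

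## B Proofs for Band-LoRA

### B.1 Analysis of the Estimator

**Lemma 1.** *Algorithm 1 uses $O(\eta^{-2}\log^4(4n/\eta))$ products in two non-adaptive batches. With probability at least $0.9$, its output is within $3\eta$ of $\bar G:=\mathbb EG$ in operator norm.*

*Proof.* The number of products is $(2+2J)q$. Put $\ell=\log(4n/\eta)$, $\Sigma_L=\mathbb EGG^\top$ and $\Sigma_R=\mathbb EG^\top G$.

**The bands.** Let $D=(\Sigma_L+\eta^2I)^{-1/2}$ and $Y=(DGg)(DGg)^\top$. Since $\|DG\|_F^2\le\eta^{-2}$, identity (4) gives
$$\mathbb EY^2\preceq3\eta^{-2}D\Sigma_LD\preceq3\eta^{-2}I .$$
By (3) and (5), if the constant in $q$ is large enough,
$$\mathbb E\|D(S_L-\Sigma_L)D\|\le C\sqrt{\frac\ell{q\eta^2}}+\frac{C\ell\log 2q}{q\eta^2}\le\frac1{200}.$$
With probability at least $0.99$ this norm is at most $\frac12$, which implies $\Sigma_L\preceq2S_L+\eta^2I$. Also $\operatorname{tr}S_L\le100$ with probability at least $0.99$. The same statements hold on the right.

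Condition on $S_L,S_R$ satisfying all four events. Since $\eta^2\le2^{1-J}$,
$$\|P_j\Sigma_LP_j\|\le4\cdot2^{-j}\quad(j\le J),\qquad \operatorname{rank}(P_j-P_{j+1})\le200\cdot2^j\quad(j<J),\tag{7}$$
and likewise for $Q_j$ and $\Sigma_R$.

**The bias.** Telescoping $P_j\bar GQ_j$ gives
$$\bar G=\sum_{j<J}\Big[(P_j-P_{j+1})\bar GQ_j+P_{j+1}\bar G(Q_j-Q_{j+1})\Big]+P_J\bar GQ_J .$$
The two terms in brackets are $\mathbb EX_j$ and $\mathbb EX_j'$. Since $\bar G\bar G^\top\preceq\Sigma_L$, the last term has norm at most $2\eta$ by (7).

**The fluctuation.** Fix $j<J$. Let $\Pi=P_j-P_{j+1}$ have rank $d$, and let $Y=aa^\top GQ_j$ with $a=\Pi g$. By (4) and (7),
$$\mathbb EYY^\top\preceq3I,\qquad \mathbb EY^\top Y=(d+2)\,\mathbb E\,Q_jG^\top\Pi GQ_j\preceq(d+2)Q_j\Sigma_RQ_j\preceq808I .$$
We have $\|Y\|^2\le|a|^2|G^\top a|^2$ and $d\le200\eta^{-2}$. Cauchy–Schwarz and (5) therefore give $\mathbb E\max_i\|Y_i\|^2\le C\eta^{-2}\log^2(2q)$. By (3),
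$$\mathbb E\|X_j-\mathbb EX_j\|\le C\sqrt{\frac\ell q}+\frac{C\ell\log2q}{\eta q}\le\frac\eta{40J}.$$
The transposed argument applies to $X_j'$. By Markov's inequality, the total fluctuation is at most $\eta$ with probability at least $0.95$. ∎

*Proof of Theorem 1.* The routine $\mathsf{Mean}$ first draws $p=\lceil400\rho^2/\delta^2\rceil$ samples $G_1,\dots,G_p$. Their average $\widehat G$ satisfies $\|\widehat G-\mathbb EG\|_F\le\delta/2$ with probability at least $0.99$.

Next it computes $w_i^2=\frac2u\sum_{j\le u}|G_ig_j|^2$ with $u=\lceil16\log(200p)\rceil$. By (6), with probability at least $0.99$ we have $w_i\ge\|G_i\|_F$ for all $i$. Since $\mathbb Ew_i\le\sqrt2\rho$, the average $\bar w$ is at most $150\rho$ with probability at least $0.99$. If $\bar w=0$, the estimate is zero.

Otherwise let $I$ be a random index with $\Pr[I=i]$ proportional to $w_i$. On the events above, $G_I/w_I$ has Frobenius norm at most one and mean $\widehat G/\bar w$. Run Algorithm 1 on it with $\eta=\delta/(900\rho\sqrt k)$, and multiply the output by $\bar w$. When Lemma 1 succeeds, the result is within $\delta/(2\sqrt k)$ of $\widehat G$ in operator norm. Overall, it is within $\delta$ of $\mathbb EG$ in $\|\cdot\|_{(k)}$ with probability at least $0.87$.

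There are $\widetilde O(k\rho^2/\delta^2)$ products in three batches, all with the same $p$ matrices. After grouping by matrix, a batch of $z$ products costs at most $z/r+p$ queries. Since $k\ge r$, this gives the stated cost.

Finally, repeat the procedure $O(\log(1/\alpha))$ times with accuracy $\delta/3$. Return an estimate within $2\delta/3$ of more than half of the estimates. With probability at least $1-\alpha$, more than half are $\delta/3$-accurate. Then such an estimate exists, and every such estimate is $\delta$-accurate. ∎

### B.2 Convergence for Smooth Non-Convex Functions

The next two lemmas are standard. We include short proofs.

**Lemma 2.** *Using $O(\frac kr\log(n/\alpha))$ queries to a fixed matrix $G$, one can compute $U$ with $\operatorname{rank}U\le k$ and $\|U\|_F\le1$ such that $\langle G,U\rangle\ge\frac13\|G\|_{(k)}$ with probability at least $1-\alpha$.*

*Proof.* Let $\Omega\in\mathbb R^{n\times k}$ be standard Gaussian, and let $\Pi$ project onto the range of $(GG^\top)^uG\Omega$. Put $U=\Pi G/\|\Pi G\|_F$, with $U=0$ if $\Pi G=0$. This takes $(2u+2)\lceil k/r\rceil$ queries, and $\langle G,U\rangle=\|\Pi G\|_F$.

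Let $\Omega_j$ contain the first $j$ columns of $\Omega$, and let $V_j$ contain the top $j$ right singular vectors of $G$. The square matrix $V_j^\top\Omega_j$ is standard Gaussian. Considering the distance from each column to the span of the others gives $\Pr[\sigma_{\min}(V_j^\top\Omega_j)\le t]\le j^{3/2}t$. Also $\mathbb E\|\Omega\|_F^2\le n^2$. So for some $\kappa=(n/\alpha)^{O(1)}$, with probability at least $1-\alpha$,
$$|V_j^\top x|\ge|x|/\kappa\quad\text{for all }j\le k\text{ and }x\in\operatorname{range}\Omega_j .$$

Choose $u$ with $2^{2u+1}\ge\kappa$, and fix $j$ with $\sigma_j=\sigma_j(G)>0$. For $x$ as above, let $y=(GG^\top)^uGx$. Its component on singular values at least $\sigma_j$ has norm at least $\sigma_j^{2u+1}|x|/\kappa$. Its component on singular values below $\sigma_j/2$ has norm at most that number. Hence $|G^\top y|\ge\sigma_j|y|/3$.

These vectors $y$ form a $j$-dimensional subspace of the range of $\Pi$. Thus $\sigma_j(\Pi G)\ge\sigma_j/3$ for every $j\le k$. ∎

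**Lemma 3.** *If $\sigma<\infty$, then $\widetilde O(1)$ queries at $W$ find, with probability at least $1-\alpha$, a sample $\zeta$ with $\|\nabla f_\zeta(W)-\nabla f(W)\|_F\le18\sigma$.*

*Proof.* Draw $O(\log(1/\alpha))$ samples. Each gradient is within $2\sigma$ of the mean with probability at least $3/4$. So more than half of them are, with probability at least $1-\alpha/2$.

Use (6) to estimate all pairwise Frobenius distances within a factor of two, with failure probability $\alpha/2$. Choose $\zeta$ whose estimated distance to more than half of the samples is at most $8\sigma$. Such a sample exists. It is within $16\sigma$ of a sample that is within $2\sigma$ of the mean. ∎

*Proof of Theorem 2.* Give each of the $O(K)$ subroutine calls failure probability $c\alpha/K$, and suppose that all succeed. The second-moment bounds passed to $\mathsf{Mean}$ are valid. In step 1 this follows from Lemma 3 and Assumption 3. In step 2 it follows from $\|W^t-W^{t'}\|_F\le2^j\gamma$ and Assumption 2.

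Each $G^t$ is an anchor plus at most $E$ corrections. Therefore
$$\|G^t-\nabla f(W^t)\|_{(k)}\le\varepsilon/8 .$$
If the method stops, Lemma 2 gives $\|\nabla f(W^t)\|_{(k)}\le3\varepsilon/4+\varepsilon/8<\varepsilon$. Otherwise $\langle\nabla f(W^t),U^t\rangle\ge\varepsilon/8$, because $U^t$ has rank at most $k$ and Frobenius norm at most one. Since $f$ is $L$-smooth,
$$f(W^{t+1})\le f(W^t)-\frac{\gamma\varepsilon}8+\frac{L\gamma^2}2=f(W^t)-\frac{\varepsilon^2}{128L}.$$
By Assumption 1, the method stops at some $t\le128K$.

It remains to count queries.

- There are $O(1+K/\sqrt\Gamma)$ anchors. Each costs $\widetilde O(\frac kr\Gamma)$, either by Theorem 1 or by reading all gradients with $N\lceil m/r\rceil$ queries.
- For each $j<E$, step 2 is used at most $128K/2^j$ times, at cost $\widetilde O(\frac kr4^j)$ each. The sum is $\widetilde O(\frac krK\sqrt\Gamma)$.
- Step 3 costs $\widetilde O(k/r)$ per iteration, since $G^t$ is a known matrix plus at most one component gradient.

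The total is $\widetilde O(\frac kr(\Gamma+K\sqrt\Gamma))$. The variant that queries all components costs $\widetilde O(\frac krNK)$. ∎

## C Proof of the Lower Bound

The hard function repeats one pattern. The algorithm first travels under a small gradient while $P$ groups of components drift apart. It must then find a random direction occupying $\nu k$ rows, which appears only in the average of the groups. This takes about $P\nu k/r$ queries, yet one repetition lowers $f$ by only about $\sqrt{P\nu}\,\varepsilon^2/L$. Taking $P=\nu=N$ gives a cost linear in $N$.

### C.1 Hiding One Direction

Fix $P\le N$ and a dimension $d$. Draw independent $g_1,\dots,g_P\sim\mathcal N(0,I_d)$, and set
$$y=(Pd)^{-1/2}\sum_pg_p\sim\mathcal N(0,I_d/d).$$
Form $P$ groups of $\lfloor N/P\rfloor$ components. For $i$ in group $p$, put
$$Z_i=\beta\sqrt{P/d}\;g_p,\qquad\beta=\frac N{P\lfloor N/P\rfloor}\in[1,2].\tag{8}$$
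Leftover components get $Z_i=0$. The average of the $Z_i$ is exactly $y$, and all $Z_i$ equal $y$ if $P=1$. In the expectation setting we use the uniform distribution on $P$ components, and we even let the algorithm choose the component.

**Lemma 4.** *Suppose a procedure makes at most $Pd/100$ adaptive scalar linear measurements, each of a single $g_p$, and then chooses $v$ with $|v|\le1$. Then $\Pr[\langle v,y\rangle>\frac12]\le2e^{-d/100}$.*

*Proof.* By Gram–Schmidt, we may assume that the directions $e_j$ applied to any one $g_p$ are orthonormal. Each outcome $o_j$ is then standard normal given the past. Put $M=\sum_jo_je_j$ and $D=\sum_je_je_j^\top$. Then $D\preceq PI$ and $\operatorname{tr}D\le Pd/100$. Given the outcomes, $y$ is Gaussian with mean $M/\sqrt{Pd}$ and covariance at most $I/d$.

We use the method of mixtures, as in [21]. For each fixed $x$, we have $\mathbb E\exp(\langle x,M\rangle-x^\top Dx/2)=1$. Averaging over $x\sim\mathcal N(0,I/P)$ gives
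$$\mathbb E\Big[\det(I+D/P)^{-1/2}\exp\big(\tfrac12M^\top(D+PI)^{-1}M\big)\Big]=1 .$$
Hence $\mathbb Ee^{|M|^2/(4P)}\le e^{d/200}$. So the conditional mean of $y$ has norm above $\frac14$ with probability at most $e^{d/200-d/64}\le e^{-d/100}$. The centered part of $\langle v,y\rangle$ exceeds $\frac14$ with probability at most $e^{-d/32}$. ∎

### C.2 The Hard Function

The function has a scalar clock and a collection of vector *slots*. The clock can advance only while the slots hold the correct hidden directions. Slots must be reused, because a single hidden direction may fill a constant fraction of the matrix. We arrange this reuse as in a counter.

**Stages.** Define sequences
$$\mathsf w_0=(0),\qquad\mathsf w_h=(h,\underbrace{\mathsf w_{h-1},\dots,\mathsf w_{h-1}}_{30\text{ copies}},h).$$
Fix $H\ge1$ and write $\mathsf w_H=(h_1,\dots,h_S)$. We call $s$ a *stage* and $h_s$ its *level*. Consecutive levels differ by at most one, and level $h$ occurs at most $2\cdot30^{H-h}$ times.

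If $h_s<H$, let $s^+$ be the last position of the copy of $\mathsf w_{h_s+1}$ containing $s$. Each position equals $s^+$ for at most $60$ stages. If $h_s=H$, put $s^+=\infty$. Call $s$ *noisy* if $h_{s-1}=1$ and $h_s=0$. There are $30^{H-1}$ noisy stages.

**The clock.** Put $R_s=20^{h_s}$, with $R_s=20^H$ for integers $s\notin[1,S]$. Let $\Lambda\ge1$ be a constant chosen below. Define
$$\tau_{-2}=0,\qquad\tau_{s+1}=\tau_s+\Lambda R_s,\qquad I_s=[\tau_s,\tau_{s+1})\qquad(s\in\mathbb Z).$$
Summing over levels gives $\tau_S\le9\Lambda\,30^H$.

Fix a smooth $\theta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\theta'\le2$. Put $\theta_s(\tau)=\theta((\tau-\tau_s)/|I_s|)$ and $\theta_\infty=0$. Choose smooth $\kappa_s:\mathbb R\to[0,1]$ equal to $1$ on $I_s$, vanishing at distance at least $|I_s|/20$ from $I_s$, and with $|\kappa_s'|\le C/|I_s|$. For $1\le s\le S$, define a gate and a weight:
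$$\phi_s=\theta_{s-2}-\theta_{s+2},\qquad a_s(\tau)=10R_s\big(1-\theta_{s^+}(\tau)\big)\int_{-\infty}^\tau\kappa_s .$$
Then $0\le a_s\le11\Lambda R_s^2$, $|a_s'|\le CR_s$ and $|a_s''|\le C$. On each interval $I_j$, the following hold.

- **(T1)** $\phi_s=1$ if $|s-j|\le1$, and $\phi_s=0$ if $|s-j|>2$. Also $|\phi_s'|\le2/(\Lambda R_j)$.
- **(T2)** $a_s'\le0$ unless $|s-j|\le1$. If $1\le j\le S$, then $a_j'=10R_j$.
- **(T3)** $a_s'\ge0$ unless $s^+=j$. The negative parts of all the $a_s'$ sum to at most
$$60\cdot11\Lambda(R_j/20)^2\cdot\frac2{\Lambda R_j}=3.3R_j .$$

**Slots.** Each level $h$ has $70$ vector variables of scale $R=20^h$, assigned cyclically to its stages. Their dimension is $d_0$ at level zero and $d_1$ at other levels. Write $w_s$ for the slot of stage $s$, and put $u_s=w_s/R_s$.

Both $\phi_s$ and $a_s$ vanish outside $[\tau_{s-2},\tau_{s^++2}]$. We call stage $s$ *live* on that interval. The next stage using the same slot has index at least $s^++11$. So each slot has at most one live stage at any time.

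**The function.** Let $\psi(u)$ be $u$ times a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|u|\le0.96$ and $0$ for $|u|\ge1$. Then $|\psi|\le1$, and its first two derivatives are bounded independently of the dimension. Put $\chi(z)=\theta(20z-15)$, so that $\chi=0$ for $z\le0.75$ and $\chi=1$ for $z\ge0.8$.

Each stage has a hidden vector $y_s$, and we set $z_s=\langle\psi(u_s),y_s\rangle$. Fix an integer $\nu\ge1$. Given vectors $Z=(Z_s)$ indexed by the noisy stages, put
$$\tilde z_s=\begin{cases}\sqrt\nu\,\langle\psi(u_s/\sqrt\nu),Z_s\rangle,&s\text{ noisy},\\ z_s,&\text{otherwise}.\end{cases}$$
Omitting terms with index $0$ or $S+1$, define
$$\begin{aligned}F_Z={}&-\tau+(\tau-\tau_S)_+^2+C_0\sum_{\text{slots}}(|w|-0.9R)_+^2+\sum_sa_s\big(1-\chi(z_s)\big)\\&-R_1\phi_1z_1-\sum_sR_s\phi_s\chi(z_s)\big(4+z_s+\phi_{s-1}z_{s-1}+\phi_{s+1}\tilde z_{s+1}\big).\end{aligned}\tag{9}$$
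We call the two sums in the first line the *confinement* and the *penalties*. The terms in the second line are the *links*. The function $F_Z$ is affine in $Z$. We write $F$ for the case $Z_s=y_s$.

### C.3 Properties of the Hard Function

In this subsection we assume $0.99\le|y_s|\le1.01$ for all $s$.

**Lemma 5.** *For suitable absolute constants $\Lambda$ and $C_0$, the following holds. If $|\partial_\tau F|\le\frac1{200}$ and $|\nabla_wF|\le\frac1{200}$ for every slot $w$, then $z_S>0.75$.*

*Proof.* **Step 1: every slot satisfies $|w|<0.95R$.** Otherwise the confinement has gradient of norm at least $0.1C_0R$ in that slot. At level zero, the other terms have gradient at most $C\Lambda R$, since only one stage of the slot is live. For $C_0$ a large multiple of $\Lambda$, this proves the claim at level zero. All $\tilde z_s$ are then bounded, and the same argument applies at the other levels.

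Near our point we therefore have $\tilde z_s=z_s=\langle u_s,y_s\rangle$, and all brackets in the links are positive.

**Step 2: the current stages are all right or all wrong.** Let $\tau\in I_j$ and $\mathcal J=\{j-1,j,j+1\}\cap[1,S]$. For $s\in\mathcal J$, the gradient in its slot is
$$-\lambda_sy_s+\mu_su_s,$$
where $\mu_s\ge0$, and $\mu_s=0$ unless $|u_s|>0.9$. All contributions to $\lambda_s$ are nonnegative. By (T1),
$$\lambda_s\ge\mathbf 1_{\{s=1\}}+\frac1{20}\sum_{s'\in\mathcal J,\ |s'-s|\le1}\chi(z_{s'}).\tag{10}$$

Suppose $\lambda_s\ge\frac1{40}$. Then $|y_s-(\mu_s/\lambda_s)u_s|\le\frac15$. This forces $\mu_s>0$, so
$$z_s\ge0.9\sqrt{0.99^2-0.2^2}>0.8$$
and $\chi(z_s)=1$. Propagating this implication through (10) leaves two cases:

- **(a)** $\chi(z_s)=1$ for all $s\in\mathcal J$;
- **(b)** $\mathcal J\ne\emptyset$, $1\notin\mathcal J$, and $\chi(z_s)<\frac12$ for all $s\in\mathcal J$.

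**Step 3: the clock.** By (T1), at most six links are nonzero on $I_j$, and each has $R_s\le400R_j$. Their total derivative in $\tau$ has magnitude at most $C/\Lambda$, where $C$ depends on neither $\Lambda$ nor $C_0$. Choose $\Lambda$ to make this at most $\frac14$, and then choose $C_0$ as in Step 1. We obtain
$$\partial_\tau F=-1+2(\tau-\tau_S)_++\sum_sa_s'\big(1-\chi(z_s)\big)+e,\qquad|e|\le\tfrac14 .$$

If $j>S$, then (T3) gives $\partial_\tau F\ge\frac34$. Hence $j\le S$. In case (b) we have $j\in\mathcal J$, so (T2) and (T3) give
$$\partial_\tau F\ge-\tfrac54+(5-3.3)R_j\ge0.45 .$$
In case (a) with $j<S$, (T2) gives $\partial_\tau F\le-\frac34$. Only case (a) with $j=S$ remains, and there $\chi(z_S)=1$. ∎

Now embed the variables in an $m\times n$ matrix, assuming $\nu k\le m$. Take
$$d_0=\lfloor\nu kn/300\rfloor,\qquad d_1=\lfloor kn/(300H)\rfloor .$$
Store $\tau$ and the slots of positive level in distinct entries of the first $k$ rows and first $\lfloor n/2\rfloor$ columns. For each slot $w$ of level zero, store $x=w/\sqrt\nu$ in the first $\nu k$ rows and the remaining columns. There is enough room when $kn$ is large. Denote the resulting functions by $\widehat F_Z$ and $\widehat F$.

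**Lemma 6.** *Suppose $\nu\le P$ and $|Z_s|\le4\sqrt P$ for all noisy $s$. Then:*

1. *$\widehat F(0)-\inf\widehat F\le C\,30^H$.*
2. *$\widehat F_Z$ is $C_1\sqrt{P\nu}$-smooth and $\|\nabla\widehat F_Z-\nabla\widehat F\|_F\le C_1\sqrt{P\nu}$, for an absolute constant $C_1$.*
3. *$\|\nabla\widehat F\|_{(k)}\le\frac1{200}$ implies $z_S>0.75$.*

*Proof.* For part 1, note that $F(0)=0$. The first two terms of (9) sum to at least $-\tau_S-\frac14$, and the penalties are nonnegative. The links sum to at least $-C\,20^H-C\sum_{\text{level }0}|w|$. The confinement absorbs the last sum up to a constant.

For part 2, first omit the terms containing $Z$ and use the variables $(\tau,w)$. The first three terms of (9) are $C$-smooth. The Hessian of the penalties in the slots is block diagonal, with blocks bounded by $Ca_s/R_s^2\le C$. At most $63$ weights vary at any time, and each contributes at most $C|a_s'|/R_s+|a_s''|\le C$ to the remaining blocks. Each of the at most six nonzero links has Hessian bounded by $C/R_s$. So these terms are $C$-smooth together, and $C\nu$-smooth after the substitution $w=\sqrt\nu x$.

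A term containing $Z_s$ has the form
$$-20\sqrt\nu\,\phi_{s-1}\phi_s\,\chi(z_{s-1})\,\langle\psi(x),Z_s\rangle .$$
Its first two derivatives in the matrix entries are at most $C\sqrt\nu|Z_s|$, and at most five such terms are nonzero at any time. Since $\nu\le\sqrt{P\nu}$, part 2 follows.

For part 3, apply (2) to each of the two blocks and use $\nabla_x=\sqrt\nu\,\nabla_w$. This shows that $\|\nabla\widehat F\|_{(k)}$ dominates every partial gradient in Lemma 5. ∎

### C.4 Proof of Theorem 3

We prove two bounds using random instances. In each, the instance is admissible with probability at least $0.99$, and the algorithm succeeds on an admissible instance with probability at most $0.01$. Some admissible instance then has success probability below $1/10$. We may fix the algorithm's random seed. An answer consists of at most $1+r(m+n)\le3rn$ real numbers, each linear in the queried component.

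**First bound: $c\frac krK\min\{N,\sqrt\Gamma,K\}$ queries are needed.**

For a small constant $c_0$, put
$$\Theta=\max\Big\{1,\ c_0\min\Big\{K^2,\frac{\sigma^2}{\varepsilon^2}\Big\}\Big\},\qquad\nu=\Big\lfloor\min\Big\{\frac mk,N,\sqrt\Theta\Big\}\Big\rfloor,\qquad P=\Big\lfloor\min\Big\{N,\frac\Theta\nu\Big\}\Big\rfloor .$$
Then $1\le\nu\le P$ and
$$\Theta\ge P\nu\ge\tfrac14\min\{Nm/k,\,N^2,\,\Theta\}\ge c\min\{N^2,\Gamma,K^2\}.\tag{11}$$

Independently for each noisy stage, draw $y_s$ and $(Z_{i,s})_i$ by (8) in dimension $d_0$. For every other stage, draw an independent $y_s\sim\mathcal N(0,I/d)$ in the dimension $d$ of its slot. Define
$$f_i(W)=200\varepsilon\lambda\,\widehat F_{Z_i}\Big(\frac{W-W^0}\lambda\Big),\qquad\lambda=\frac{200C_1\varepsilon\sqrt{P\nu}}L .$$
Since $\widehat F_Z$ is affine in $Z$, the average $f$ is the same rescaling of $\widehat F$.

Let $H$ be the largest integer with $30^H\le K/(C_2\sqrt{P\nu})$, where $C_2$ is a large constant. Taking $c_0$ small and $K$ large ensures $1\le H\le\log K$. Gaussian norm concentration gives $|y_s|\in[0.99,1.01]$ and $|Z_{i,s}|\le4\sqrt P$ throughout, except with probability $CK^3e^{-cd_1}$.

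On this event, Lemma 6 shows that every $f_i$ is $L$-smooth and that the gap is at most $\Delta$. The variance is zero if $P=1$. Otherwise it is at most $CP\nu\varepsilon^2\le\sigma^2$. Every $(k,\varepsilon)$-stationary point has $z_S>0.75$.

Let $s_1<s_2<\cdots$ be the noisy stages, and put $b=\lfloor Pd_0/(300rn)\rfloor$. Count the output as a final query. Split the first $30^{H-1}(b+1)$ queries into phases of length $b+1$. Consider a modified oracle that, during phase $j$, replaces $\chi(z_s)$ in (9) by zero for all $s\ge s_j$.

Condition on all random vectors of the stages before $s_j$. This fixes all answers in earlier phases. An answer in phase $j$ is then a known affine function of a single Gaussian vector $g_p$ of stage $s_j$, and it does not depend on later stages.

Each query in phase $j$ is therefore chosen after at most $3rnb\le Pd_0/100$ measurements of stage $s_j$. By Lemma 4, it has $z_{s_j}>\frac12$ with probability at most $2e^{-d_0/100}$. For $s>s_j$, independence gives $\Pr[z_s>\frac12]\le e^{-d_1/8}$.

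A union bound shows that, except with probability $CkK^4e^{-d_1/100}$, every query of every phase $j$ has $z_s\le\frac12$ for all $s\ge s_j$. On this event the modified and true components agree near each query. By induction the two executions coincide, and the output has $z_S\le\frac12$.

Both exceptional probabilities are at most $0.01$. Indeed, $d_1\ge kn/(300\log K)-1$. The hypothesis $kn\ge C\log^2K$ makes this exceed any fixed multiple of $\log K+\sqrt{kn}$, once $C$ is large.

The number of queries needed is therefore at least
$$30^{H-1}(b+1)\ge c\,\frac K{\sqrt{P\nu}}\cdot\frac{P\nu k}r=c\,\frac krK\sqrt{P\nu}.$$
Together with (11), this proves the first bound.

**Second bound: $c\frac kr\min\{\Gamma,NK\}$ queries are needed.**

Now put
$$\Theta=\max\Big\{1,\frac{\sigma^2}{64\varepsilon^2}\Big\},\qquad\nu=\Big\lfloor\min\Big\{\frac mk,\frac K{10},\Theta\Big\}\Big\rfloor,\qquad P=\Big\lfloor\min\Big\{N,\frac\Theta\nu\Big\}\Big\rfloor .$$
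Then $\Theta\ge P\nu\ge c\min\{\Gamma,NK\}$. Apply (8) with $d=\nu kn$, and regard $y$ and $Z_i$ as matrices supported on the first $\nu k$ rows. Let
$$f_i(W)=\frac L2\|W-W^0\|_F^2-4\varepsilon\sqrt\nu\,\langle W-W^0,Z_i\rangle .$$
With probability at least $0.99$, we have $|y|\in[0.99,1.01]$ and $\sum_p|g_p|^2\le2Pd$. The gap is then at most $10\nu\varepsilon^2/L\le\Delta$. The variance is zero if $P=1$, and at most $64P\nu\varepsilon^2\le\sigma^2$ otherwise.

Suppose $W$ is $(k,\varepsilon)$-stationary, and let $u$ consist of the first $\nu k$ rows of $L(W-W^0)/(4\varepsilon\sqrt\nu)$. By (2), $|u-y|\le\frac14$, so $\langle u/|u|,y\rangle>\frac12$. By Lemma 4, an algorithm with at most $Pd/(300rn)=P\nu k/(300r)$ queries achieves this with probability at most $2e^{-d/100}\le0.01$. This proves the second bound.

**Conclusion.** If $K\ge\sqrt\Gamma$, then $\Gamma+K\sqrt\Gamma\le2K\sqrt\Gamma$, and the first bound is at least $cT^\star$. If $K<\sqrt\Gamma$, then $\Gamma+K\sqrt\Gamma\le2\Gamma$, and the second bound is at least $cT^\star$. We used only that each answer consists of at most $3rn$ linear functionals of the value and gradient at the query. This also proves the last sentence of the theorem. ∎
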